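# Updating Sets of Probabilities: A Short Proof of the Grove–Halpern Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent whose uncertainty is described by a set of probability measures can respond to an observation in many ways. Grove and Halpern showed that six postulates leave just two: *conditioning* each measure, and *constraining* the set to the measures that already give the observation probability 1. Their proof is long, and two of its lemmas are stated without proof. Does the theorem require so much work? We give a short, complete proof that uses only averaging and the intermediate value theorem. It also works under a weaker sixth postulate, which asks for continuity uniformly over observations. We show by example that the uniformity cannot be dropped, refuting a conjecture of Grove and Halpern.

## 1 INTRODUCTION

When an agent's beliefs are given by one probability measure, conditioning can be justified by symmetry. If an update rule must make the evidence certain, and must be unaffected by how finely the possible worlds are described, then it is conditioning [Hughes and van Fraassen 1985; van Fraassen 1987]. Grove and Halpern [1998] showed that this justification fails for *sets* of measures. They then added four postulates, and proved that the resulting six are satisfied only by conditioning and by the rule that Voorbraak [1996] calls constraining.

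Their proof passes through twelve lemmas and propositions. It studies the largest factor by which an updated probability can exceed the conditional probability, and shows that if this factor were greater than 1, two successive updates could exceed it. Arranging those updates requires a monotonicity lemma and a lemma that produces a posterior with prescribed values on two events (their Lemmas A.5 and A.6). Both proofs are deferred to a full version, and the second is described as complex. We know of no other proof of the theorem.

Our proof needs neither lemma. We take a single departure from conditioning and make it happen over and over, choosing each observation *after* the current posterior is known. An example conveys the idea.

**Example 1.1:** Suppose that disjoint events $A$ and $E$ each have probability $1/4$, and that on learning $A\cup E$ the agent may adopt a posterior $Q$ with $Q(A)=2/3$. Cut $A$ into eight pieces of equal $Q$-probability, and let $A'$ consist of the three with the smallest prior probability. Cut $E$ in the same way, and let $E'$ consist of the six pieces with the largest prior probability.

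Now $Q(A')=Q(E')=1/4$, so the agent is back in her original situation. On learning $A'\cup E'$, she may give $A'$ probability $2/3$. But the prior odds of $A'$ against $E'$ are at most $1/2$. After $n$ such rounds, she gives probability $2/3$ to an event whose prior odds, given all her evidence, are at most $2^{-n}$. The sixth postulate forbids this. ∎

This argument shows that an update can return nothing but the conditional measure. With that known, it takes only a few lines to determine when an update returns the empty set, a question on which Grove and Halpern spend three lemmas.

We mention three connections with earlier work:

- Collapsing a space to a few cells, and comparing cells of equal probability, are the devices of van Fraassen's symmetry argument. Our Lemmas 4.3 and 4.4 use them, as do Grove and Halpern.
- Composing updates to magnify a departure from conditioning is Grove and Halpern's idea, as is the use of Lebesgue measure. Selecting the lightest of several equiprobable pieces also occurs in their Proposition 4.3, for a different purpose. What is new here is the iteration in Example 1.1, which holds the posterior probability fixed while driving the prior odds down.
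- Pettigrew [2021] points out that the symmetry arguments presuppose deterministic updating. Grünwald and Halpern [2011] assess the conditioning of sets of measures by other standards, namely minimax decisions and calibration. We do not use their results.

Section 2 defines update functions, and Section 3 lists the postulates. Section 4 contains the entire proof of the theorem, and Section 5 discusses it. The appendix verifies our counterexample to Grove and Halpern's conjecture, which the proof does not use.

## 2 UPDATE FUNCTIONS

We use the framework of [Grove and Halpern 1998]. A *measure space* $\mathcal M=(W,\mathcal F)$ is a set $W$ with an algebra $\mathcal F$ of events, and $\Delta_{\mathcal M}$ is its set of probability measures. Our arguments apply whether measures are taken to be finitely or countably additive, and whether or not $\mathcal F$ is required to be a $\sigma$-algebra.

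An *update function* $Upd$ assigns to each space $\mathcal M$, set $X\subseteq\Delta_{\mathcal M}$, and event $B\in\mathcal F$ a set $Upd(X,B)\subseteq\Delta_{\mathcal M}$. This set is required to be empty if every member of $X$ gives $B$ probability 0, and in particular if $X=\emptyset$. We leave $\mathcal M$ implicit, and abbreviate $Upd(\{\Pr\},B)$ to $Upd(\Pr,B)$. Thus $\Pr(\cdot|B)$ is defined whenever $Upd(\Pr,B)$ is nonempty.

Three update functions will concern us.

- $Upd_{cond}(X,B)=\{\Pr(\cdot|B):\Pr\in X,\ \Pr(B)>0\}$. This is conditioning.
- $Upd_{constrain}(X,B)=\{\Pr\in X:\Pr(B)=1\}$. This is constraining.
- $Upd_{sq}(X,B)$ consists of all $Q\in\Delta_{\mathcal M}$ such that $Q(B)=1$ and, for some $\Pr\in X$ and $t\ge1$,
$$t\Pr(A)\le Q(A)\le t^2\Pr(A)\quad\text{for all events }A\subseteq B.\tag{1}$$
Conditioning scales all of $B$ by one factor, whereas this rule lets the factor vary between a number and its square. It will be our counterexample.

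## 3 THE POSTULATES

To state the postulates, we need a way to compare two descriptions of the same situation.

**Definition 3.1:** A *representation shift* from $(W,\mathcal F)$ to $(W',\mathcal F')$ is a surjection $f:W\to W'$ with $f^{-1}(B)\in\mathcal F$ for every $B\in\mathcal F'$. We write $f^*(\Pr)$ for the measure $B\mapsto\Pr(f^{-1}(B))$, and $f^*(X)$ for $\{f^*(\Pr):\Pr\in X\}$. ∎

We keep Grove and Halpern's numbering. The first two postulates are van Fraassen's requirements, stated for sets.

P1. $Q(B)=1$ for every $Q\in Upd(X,B)$.

P2. $Upd(f^*(X),B)=f^*(Upd(X,f^{-1}(B)))$ for every representation shift $f$.

The next three say that observations accumulate, that learning a certainty changes nothing, and that a set is updated member by member.

P3. $Upd(Upd(X,B),C)=Upd(X,B\cap C)$.

P4. If every member of $X$ gives $B$ probability 1, then $Upd(X,B)=X$.

P5. $Upd(X,B)=\bigcup_{\Pr\in X}Upd(\Pr,B)$.

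The sixth postulate offers a choice between two conditions.

P6′. $Upd(\Pr,B)$ never has more than one member.

P6″. For each $\mathcal M$ and $\Pr\in\Delta_{\mathcal M}$ there is a constant $c>0$ such that $Q(A)\le c\Pr(A|B)$ for all events $A,B$ and all $Q\in Upd(\Pr,B)$.

P6. At least one of P6′ and P6″ holds.

The last postulate separates conditioning, which satisfies it, from constraining, which does not.

P7. In some space there are $X$ and $B$ such that $Upd(X,B)\ne\emptyset$, although no member of $X$ gives $B$ probability 1.

Grove and Halpern conjectured that P6 could be replaced by the following continuity condition.

P6\*. For each $\mathcal M$, $\Pr\in\Delta_{\mathcal M}$, event $B$, and $\epsilon>0$, there is $\delta>0$ such that, for all events $A$ and all $Q\in Upd(\Pr,B)$, if $\Pr(A|B)<\delta$ then $Q(A)<\epsilon$.

Our proof uses a variant in which $\delta$ may not depend on $B$. We need it for only one prior: Lebesgue measure $\lambda$ on the Borel subsets of $[0,1)$. We call $\lambda(A)$ the *length* of $A$.

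P6$^u$. For each $\epsilon>0$ there is $\delta>0$ such that, for all Borel sets $A,B$ and all $Q\in Upd(\lambda,B)$, if $\lambda(A|B)<\delta$ then $Q(A)<\epsilon$.

## 4 THE MAIN THEOREM

The first sentence below is Grove and Halpern's theorem. The second comes out of our proof.

**Theorem 4.1:** *An update function satisfies P1–P6 if and only if it is $Upd_{cond}$ or $Upd_{constrain}$. The same is true with P6$^u$ in place of P6.*

**Corollary 4.2:** *An update function satisfies P1–P7 if and only if it is $Upd_{cond}$.*

Throughout this section, $Upd$ satisfies P1–P5. We start by recording what we need from P2. Given events $A\subseteq B$ and a measure $\Pr$, the *cells* of the triple $(\Pr,A,B)$ are $A$, $B-A$, and $W-B$. Two triples, possibly in different spaces, *match* if corresponding cells have the same probability and are either both empty or both nonempty.

**Lemma 4.3:** *If $(\Pr,A,B)$ and $(\Pr',A',B')$ match, then*
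$$\{Q(A):Q\in Upd(\Pr,B)\}=\{Q'(A'):Q'\in Upd({\Pr}',B')\}.$$

**Proof:** In each space, number the cells $1,2,3$ and send each point to the number of its cell. The two maps are representation shifts onto the same set $N\subseteq\{1,2,3\}$, with all subsets measurable. They carry $\Pr$ and $\Pr'$ to the same measure $\pi$. By P2, both sides equal $\{R(N\cap\{1\}):R\in Upd(\pi,N\cap\{1,2\})\}$. ∎

The next lemma lets us treat the two halves of P6 together.

**Lemma 4.4:** *If $Upd$ satisfies P6, then it satisfies P6$^u$.*

**Proof:** Under P6″, take $\delta=\epsilon/c$, where $c$ is the constant for $\lambda$.

Under P6′, choose an integer $n\ge2$ with $1/n<\epsilon$, and take $\delta=1/n$. Suppose that $Q\in Upd(\lambda,B)$ and $\lambda(A|B)<1/n$. Partition $B$ into Borel sets $B_1,\dots,B_n$ of equal length, with $A\cap B\subseteq B_1$. The triples $(\lambda,B_i,B)$ all match, and $Q$ is the only member of $Upd(\lambda,B)$. By Lemma 4.3, the values $Q(B_i)$ are all equal. By P1, $Q(A)\le Q(B_1)=1/n<\epsilon$. ∎

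Continuity allows us to cut up events as we did in Example 1.1.

**Lemma 4.5:** *Suppose that $Upd$ satisfies P6$^u$ and $Q\in Upd(\lambda,B)$. Let $S$ and $T$ be Borel sets.*

*(a) If $S\subseteq T$ and $Q(S)\le x\le Q(T)$, then $Q(S')=x$ for some Borel set $S'$ with $S\subseteq S'\subseteq T$.*

*(b) For each rational $p\in(0,1)$, there are Borel sets $S^-,S^+\subseteq S$ with*
$$Q(S^-)=Q(S^+)=p\,Q(S)\quad\text{and}\quad\lambda(S^-)\le p\,\lambda(S)\le\lambda(S^+).$$

**Proof:** For (a), let $g(t)=Q(S\cup(T\cap[0,t)))$, so that $g(0)=Q(S)$ and $g(1)=Q(T)$. For $s<t$ we have $0\le g(t)-g(s)\le Q([s,t))$, while $\lambda([s,t)\,|\,B)\le(t-s)/\lambda(B)$. Thus $g$ is continuous by P6$^u$, and so takes the value $x$.

For (b), write $p=k/n$. Using (a) repeatedly, cut $S$ into $n$ pieces of equal $Q$-probability. Let $S^-$ be the union of the $k$ shortest pieces, and $S^+$ the union of the $k$ longest. ∎

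We can now carry out the argument of Example 1.1 in general.

**Proposition 4.6:** *If $Upd$ satisfies P6$^u$, then every member of $Upd(\Pr,B)$ equals $\Pr(\cdot|B)$.*

**Proof:** Suppose that $Q_0\in Upd(\Pr,B_0)$ differs from $\Pr(\cdot|B_0)$, and let $b=\Pr(B_0)$. Then $b>0$ because the update is nonempty, and $b<1$ by P4. Both $Q_0$ and $\Pr(\cdot|B_0)$ give $B_0$ probability 1, so $Q_0(A_0)>\Pr(A_0|B_0)$ for some event $A_0\subseteq B_0$. Writing $a=\Pr(A_0)$ and $r=Q_0(A_0)$, we have
$$0\le a<rb\le b<1.$$
All three cells of $(\Pr,A_0,B_0)$ are nonempty, since $r$, $b-a$, and $1-b$ are positive. Fix rationals $p,q$ with $a/r<p<q<b$.

Call a pair $(A,E)$ of disjoint Borel sets an *$r$-pair* if $\lambda(E)>0$ and some $Q\in Upd(\lambda,A\cup E)$ has $Q(A)=r$. By P6$^u$ with $\epsilon=r$, there is $\delta>0$ such that every $r$-pair satisfies
$$\lambda(A)/\lambda(E)\ \ge\ \lambda(A\,|\,A\cup E)\ \ge\ \delta.\tag{2}$$
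The triple $(\lambda,[0,a],[0,b])$ matches $(\Pr,A_0,B_0)$, so $([0,a],(a,b])$ is an $r$-pair by Lemma 4.3. In particular, (2) gives $a>0$.

Now let $(A,E)$ be any $r$-pair, with $Q$ as in the definition. By P1, $Q(E)=1-r$. Lemma 4.5(b) gives $A^-\subseteq A$ and $E^+\subseteq E$ such that
$$\begin{aligned}
Q(A^-)&=pr>a, &\qquad \lambda(A^-)&\le p\,\lambda(A),\\
Q(E^+)&=q(1-r)\le b-rb<b-a, &\qquad \lambda(E^+)&\ge q\,\lambda(E).
\end{aligned}$$
Using Lemma 4.5(a), shrink $A^-$ to a set $A'$ with $Q(A')=a$. Then enlarge $E^+$ to a set $E'\subseteq(A\cup E)-A'$ with $Q(E')=b-a$. There is room to do so, since $Q((A\cup E)-A')=1-a$. Put $B'=A'\cup E'$.

The cells of $(Q,A',B')$ have the positive probabilities $a$, $b-a$, and $1-b$, so this triple also matches $(\Pr,A_0,B_0)$. By Lemma 4.3, some $Q'\in Upd(Q,B')$ has $Q'(A')=r$. Since $B'\subseteq A\cup E$, P5 and P3 give
$$Q'\in Upd(Q,B')\subseteq Upd(Upd(\lambda,A\cup E),B')=Upd(\lambda,B').$$
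Also $\lambda(E')\ge q\,\lambda(E)>0$. Hence $(A',E')$ is an $r$-pair, and
$$\frac{\lambda(A')}{\lambda(E')}\le\frac pq\cdot\frac{\lambda(A)}{\lambda(E)}.$$
The factor $p/q<1$ is fixed, so finitely many repetitions of this step yield an $r$-pair that violates (2). ∎

All that is left is to determine when an update is empty.

**Proof of Theorem 4.1:** Suppose that $Upd$ satisfies P1–P5 and either P6 or P6$^u$. By Lemma 4.4, Proposition 4.6 applies in both cases. Let
$$G=\{x\in(0,1):Upd(\lambda,[0,x))\ne\emptyset\}.$$
By Lemma 4.3 (with $A=B$) and Proposition 4.6, whenever $0<\Pr(B)<1$ we have
$$Upd(\Pr,B)=\begin{cases}\{\Pr(\cdot|B)\}&\text{if }\Pr(B)\in G,\\ \emptyset&\text{otherwise.}\end{cases}\tag{3}$$
For $x,y\in(0,1)$, P3 gives $Upd(\lambda,[0,xy))=Upd(Upd(\lambda,[0,x)),[0,xy))$. Since $\lambda([0,xy)\,|\,[0,x))=y$, it follows from (3) that
$$xy\in G\quad\text{if and only if}\quad x\in G\text{ and }y\in G.$$
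Suppose that $x\in G$, and let $y\in(0,1)$. Choose $n$ with $x^n<y$. Then $y\cdot(x^n/y)=x^n\in G$, so $y\in G$. Thus $G$ is either $(0,1)$ or empty.

The case $\Pr(B)=0$ is settled by the definition of an update function, and the case $\Pr(B)=1$ by P4. So (3) and P5 show that $Upd=Upd_{cond}$ if $G=(0,1)$, and $Upd=Upd_{constrain}$ if $G=\emptyset$.

Conversely, both rules satisfy P1, P4, P5, and P6′ by definition. They satisfy P2 because $f^*(\Pr)(B)=\Pr(f^{-1}(B))$ and, when this is positive, $f^*(\Pr)(\cdot|B)=f^*(\Pr(\cdot|f^{-1}(B)))$. Conditioning satisfies P3 because conditioning on $B$ and then on $C$ is possible exactly when $\Pr(B\cap C)>0$, and then yields $\Pr(\cdot|B\cap C)$. Constraining satisfies P3 because $\Pr(B\cap C)=1$ exactly when $\Pr(B)=\Pr(C)=1$. Finally, both satisfy P6$^u$ by Lemma 4.4. ∎

The observation changes in each round of the proof of Proposition 4.6, so we needed one $\delta$ for all observations. The following result shows that continuity for each observation separately is not enough.

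**Proposition 4.7:** *$Upd_{sq}$ satisfies P1–P5, P6\*, and P7, but is neither $Upd_{cond}$ nor $Upd_{constrain}$.*

**Proof:** This is verified in the appendix. ∎

## 5 DISCUSSION

The proof gives a simple account of why the postulates leave so little freedom. By P2, a departure from conditioning that is allowed once is allowed whenever the same probabilities recur. By P3 and P5, any finite sequence of such departures counts as one update. A suitable choice of observations makes them add up to an arbitrarily large departure, and P6 is used to rule this out.

Proposition 4.7 limits how far P6 can be weakened. As the appendix shows, $Upd_{sq}$ satisfies the inequality of P6″ with $c=1/\Pr(B)$. Thus the theorem fails as soon as the constant in P6″ may depend on the observation. Someone willing to allow larger departures from conditioning after more surprising evidence can accept all the other postulates without being committed to conditioning.

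Like the original proof, ours applies the postulates to the unit interval. We have not addressed Grove and Halpern's question of what happens when P2 is assumed only for countable spaces.

## A APPENDIX: PROOF OF PROPOSITION 4.7

**Proposition 4.7:** *$Upd_{sq}$ satisfies P1–P5, P6\*, and P7, but is neither $Upd_{cond}$ nor $Upd_{constrain}$.*

**Proof:** P1 and P5 hold by definition, so it suffices to consider a single prior $\Pr$. Taking $A=B$ in (1) gives
$$t\Pr(B)\le1\le t^2\Pr(B).$$
If $\Pr(B)=0$, the update is therefore empty, as required. If $\Pr(B)=1$, then $t=1$ and the update is $\{\Pr\}$, which proves P4. If $\Pr(B)>0$, then $t\le1/\Pr(B)$, so every $Q\in Upd_{sq}(\Pr,B)$ satisfies
$$Q(A)=Q(A\cap B)\le t^2\Pr(A\cap B)\le\Pr(A|B)/\Pr(B).$$
This proves P6\*, with $\delta=\epsilon\Pr(B)$.

On $\{1,2,3\}$, take $\Pr=(1/6,1/6,2/3)$ and $B=\{1,2\}$. Then $Q=(1/3,2/3,0)$ satisfies (1) with $t=2$. This proves P7, and shows that $Upd_{sq}$ is neither conditioning nor constraining.

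For P2 and P3 we use a second description of the rule. Given a measure $\mu$, write $\mu_B(A)=\mu(A\cap B)$. A probability measure $Q$ belongs to $Upd_{sq}(\Pr,B)$ if and only if
$$Q=(t\mu+t^2\nu)_B\quad\text{for some }t\ge1\text{ and measures }\mu,\nu\ge0\text{ with }\mu+\nu=\Pr.\tag{4}$$
Indeed, (4) implies (1) and $Q(B)=1$. For the converse, take $\nu=0$ if $t=1$ and $\nu=(Q-t\Pr_B)/(t^2-t)$ if $t>1$. Then $0\le\nu\le\Pr_B$ by (1), and (4) holds with $\mu=\Pr-\nu$.

*P3.* Suppose that $Q\in Upd_{sq}(\Pr,B)$ with parameter $s$, and $R\in Upd_{sq}(Q,C)$ with parameter $t$. Then $R(C-B)\le t^2Q(C-B)=0$, so $R(B\cap C)=1$. Combining the two instances of (1) shows that $R\in Upd_{sq}(\Pr,B\cap C)$, with parameter $st$.

Conversely, let $R=(t\mu+t^2\nu)_{B\cap C}$ be a member of $Upd_{sq}(\Pr,B\cap C)$, written as in (4). The total mass of $Q_s=(s\mu+s^2\nu)_B$ is continuous in $s$. It is at most 1 for $s=1$ and at least 1 for $s=t$, so it equals 1 for some $s\in[1,t]$. For this $s$ we have $Q_s\in Upd_{sq}(\Pr,B)$. Moreover,
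$$Q_s=s\mu_B+s^2\nu_B\quad\text{and}\quad R=\big((t/s)\,s\mu_B+(t/s)^2\,s^2\nu_B\big)_C,$$
so $R\in Upd_{sq}(Q_s,C)$ by (4).

*P2.* Let $f$ be a representation shift from $(W,\mathcal F)$ to $(W',\mathcal F')$. We have
$$f^*\big((t\mu+t^2\nu)_{f^{-1}(B)}\big)=\big(tf^*(\mu)+t^2f^*(\nu)\big)_B.$$
Each decomposition $\Pr=\mu+\nu$ maps to a decomposition of $f^*(\Pr)$. By (4), it suffices to show that every decomposition of $f^*(\Pr)$ arises this way. That is, given $0\le\nu'\le f^*(\Pr)$, we need a measure $\nu$ with $0\le\nu\le\Pr$ and $f^*(\nu)=\nu'$.

We use the Hahn–Banach theorem: if $\rho$ is a sublinear functional on a real vector space, then a linear functional on a subspace that is bounded above by $\rho$ extends linearly to the whole space with the same bound. On the $\mathcal F$-simple functions, let $\rho(h)=\int\max(h,0)\,d\Pr$. For each $\mathcal F'$-simple function $g$, put $L(g\circ f)=\int g\,d\nu'$. This is well defined because $f$ is onto, and $L\le\rho$ because $0\le\nu'\le f^*(\Pr)$.

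Extend $L$, and let $\nu(A)=L(1_A)$. Then $\nu$ is finitely additive and $f^*(\nu)=\nu'$. Applying $L\le\rho$ to $1_A$ and $-1_A$ gives $0\le\nu(A)\le\Pr(A)$. This bound also makes $\nu$ countably additive whenever $\Pr$ is. ∎
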